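\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{A pointwise strong law of large numbers for strongly mixing arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a maximal inequality for triangular arrays generated by a stationary strongly mixing sequence. It requires no rate of mixing. We use it to determine how much mixing the Nadaraya--Watson estimator, with bandwidth $n^{-\beta}$ and $0<\beta<1/d$, needs in order to converge almost surely at almost every point. If the covariate has a density, no rate is needed and a first moment of the response is enough. This covers every aperiodic positive Harris chain. If the law of the covariate is arbitrary and the response is bounded, a mixing rate $\alpha(n)$ guarantees convergence if and only if $\sum_n\alpha(n)/(n\log n)<\infty$.
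\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 60F15, 62G08; secondary 60G10, 60J05.

\noindent\textbf{Keywords:} Triangular arrays, Strong law of large numbers, Strong mixing, Kernel regression.

\section{Strong law of large numbers for strongly mixing arrays}

Let $\{Z_t,\;t\in\mathbb{Z}\}$ be a stationary sequence in a Polish space. Put $\F_s^t=\sigma(Z_s,\ldots,Z_t)$ and
\[\alpha(q):=\sup\left\{|\p(A\cap B)-\p(A)\p(B)|:\;A\in\F_{-\infty}^0,\;B\in\F_q^\infty\right\}.\]
The sequence is always assumed to be strongly mixing, that is $\alpha(q)\to0$. It is then ergodic. Let $W\geq0$ be a measurable function, write $W_t=W(Z_t)$, and suppose that $\E W_0\leq1$. We consider averages $n^{-1}\sum_{t=1}^nW_t\varphi_{n,x}(Z_t)$, where the function $\varphi_{n,x}$ concentrates near a point $x$ as $n$ grows. The question is whether, with probability one, they converge for almost every $x$.

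The main example is kernel regression. Atchad\'e \cite{atchade} extended the Chow--Birnbaum--Marshall inequality to martingale arrays, and deduced pointwise strong consistency for geometrically ergodic Markov chains on $\Real$, under second moment conditions and for bandwidths $n^{-\beta}$ with $\beta<1/4$. For independent data, consistency at almost every point is known for an arbitrary law of the covariate and a bounded response \cite{devroye,gkp}, and integrable responses are studied in \cite{kls}. For strongly mixing data see \cite{bf,ghsv} and, closest to our setting, \cite{walk}. As far as we know, the published pointwise strong laws under strong mixing assume at least a polynomial rate. Ergodicity alone is not enough, since no density estimator is consistent for all ergodic sequences \cite{an}.

Theorem \ref{thm:density} below removes the rate and all moments beyond the first when the covariate has a density. Theorem \ref{thm:general} finds the exact rate when it need not have one. The difficulty is particular to pointwise convergence. To control an integrated error, it is enough that the set of badly estimated points be small for each large $n$. Here these sets move with $n$, and we shall show that their measures are summable along geometric sample sizes, although the ergodic theorem itself may hold arbitrarily slowly.

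Our starting point is a form of Bradley's theorem \cite{bradley} that strong mixing is ``$\rho$-mixing except on small sets''.

\begin{theorem}\label{thm:groth}
For each $q\geq1$ there are nonnegative $w\in L^1(\F_{-\infty}^0)$ and $w'\in L^1(\F_q^\infty)$, with means at most one, such that for all $f\in L^\infty(\F_{-\infty}^0)$ and $g\in L^\infty(\F_q^\infty)$,
\[|\mathrm{Cov}(f,g)|\leq8\alpha(q)\,\E^{1/2}[f^2w]\;\E^{1/2}[g^2w'].\]
\end{theorem}

\begin{proof}
The covariance is a bilinear form of norm at most $4\alpha(q)$ on the two $L^\infty$ spaces. By Grothendieck's theorem \cite{pisier}, whose real constant is less than $2$, there are positive functionals $m,m'$ of norm one with $|\mathrm{Cov}(f,g)|\leq8\alpha(q)m(f^2)^{1/2}m'(g^2)^{1/2}$. By the Yosida--Hewitt decomposition \cite{yh}, $m=w\,d\p+m_s$, where both parts are positive and $m_s$ vanishes on events $A_n$ with $\p(A_n)\to1$. The same holds for $m'$, with $w'$ and $A_n'$. Apply the inequality to $f\one_{A_n}$ and $g\one_{A_n'}$, and let $n\to\infty$.
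\end{proof}

We turn this into a system of weights on intervals of time. Fix an integer $R\geq8$ and put $\delta:=1/(5R)$. A \emph{block of level $i$} is an interval of $R^i$ integers, and $I^i:=[1,R^i]$. A block $I$ of level $i\geq1$ is the union of $R$ consecutive blocks $I_1,\ldots,I_R$ of level $i-1$, its \emph{children}.

\begin{lemma}\label{lem:weights}
Let $q\geq1$ and $a>0$, with $a\geq\alpha(q)$. There are weights $y(I)\in[0,1]$, each a function of $(Z_t)_{t\in I}$, the same function for all intervals of the same length, with the following properties.
\begin{enumerate}
\item[(a)] If $y(I)>0$, then $\sum_{t\in I}W_t\leq5|I|$. Moreover, for a stationary ergodic sequence $\zeta_t\in\{0,1\}$ with $\E\zeta_0\leq160Ra$,
\[1-y(I)\leq\frac1{|I|}\sum_{t\in I}\left(4R\zeta_t+\tfrac14(W_t-1)_+\right).\]
\item[(b)] For a block $I$ of positive level, $y(I)\leq R^{-1}\sum_ky(I_k)$, and $\Delta(I):=\sum_k(y(I_k)-y(I))^2$ satisfies $\E\Delta(I)\leq R\left(\E y(I_1)^2-\E y(I)^2\right)$.
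\item[(c)] If $|I_1|\geq4q$, $|k-l|\geq2$, and $f,g\geq0$ are functions of $(Z_t)_{t\in I_k}$ and $(Z_t)_{t\in I_l}$ respectively, then
\[\E\left[fg\one_{\{y(I)>0\}}\right]\leq2\,\E f\,\E g+\delta\|f\|_2\|g\|_2.\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w_t,w_t'$ be the shifts by $t$ of the variables in Theorem \ref{thm:groth}, and let $M=1/(80Ra)$. Call $t\in I=[s_0,s_1]$ \emph{bad in $I$} if $\E(w_t|\F_s^t)>M$ for some $s\in[s_0,t]$, or $\E(w_t'|\F_{t+q}^s)>M$ for some $s\in[t+q,s_1]$. We use versions of these conditional expectations that commute with the shift. Let $N(I)$ be the number of times that are bad in $I$, and set
\[y(I):=\Big(1-\frac{4RN(I)}{|I|}-\frac1{4|I|}\sum_{t\in I}(W_t-1)_+\Big)_+.\]
Let $\zeta_t$ indicate that $t$ is bad in some interval. Doob's inequality gives $\E\zeta_0\leq2/M$, and (a) follows.

A time that is bad in a child is bad in $I$. Hence $N(I)\geq\sum_kN(I_k)$, and $y(I)\leq R^{-1}\sum_ky(I_k)$ by convexity. Expanding the squares then gives $\Delta(I)\leq\sum_ky(I_k)^2-Ry(I)^2$. This proves (b).

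For (c) we may take $f,g$ bounded and $k<l$. At least $3|I_1|/4$ of the times $t\in I_{k+1}$ satisfy $t+q\leq\min I_{k+2}$. If $y(I)>0$ then $N(I)<|I_1|/4$, so at least $|I_1|/2$ of these times are not bad in $I$. Summing over these times,
\[\one_{\{y(I)>0\}}\leq\frac2{|I_1|}\sum_t\one_{A_t}\one_{B_t},\qquad A_t=\{\E(w_t|\F_{s_0}^t)\leq M\},\quad B_t=\{\E(w_t'|\F_{t+q}^{s_1})\leq M\}.\]
Since $f\one_{A_t}$ is $\F_{s_0}^t$-measurable, $\E[f^2\one_{A_t}w_t]\leq M\|f\|_2^2$, and likewise for $g$. Theorem \ref{thm:groth} gives $\E[f\one_{A_t}g\one_{B_t}]\leq\E f\,\E g+8aM\|f\|_2\|g\|_2$. Finally $16aM=\delta$.
\end{proof}

We call the weights \emph{standard} if $640R^2a\leq1/8$, which can be arranged by taking $q$ large. The summands in (a) then have mean at most $3/8$. By the ergodic theorem, standard weights almost surely satisfy
\begin{equation}\label{eq:eventually}
y(I)\geq1/2\ \mbox{ for all long enough }I\ni0,\qquad y\big(((k-1)n,kn]\big)\geq1/2\ \mbox{ for each $k$ and all large }n.
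\end{equation}

We now describe the arrays. Fix $\gamma\in(0,1)$ and take $R$ so large that $R^{1-\gamma}\geq64$. Let $\J$ be a set of positive integers with least element $J$. Row $j\in\J$ has sample size $R^j$. It consists of a $\sigma$-finite measure space $(\X_j,\lambda_j)$ and a jointly measurable family of functions $\varphi_x(z)\geq0$, $x\in\X_j$. The spaces $\X_j$ are regarded as disjoint. Put
\[\xi_I:=\sum_{t\in I}W_t\delta_{Z_t},\qquad e_x:=\E[W_0\varphi_x(Z_0)],\]
so that $\xi_I(\varphi_x)=\sum_{t\in I}W_t\varphi_x(Z_t)$. For constants $L\geq1$ and $\eps\in(0,1]$, we assume the following for all $j\in\J$.
\begin{enumerate}
\item[\textbf{A1}] $\int\varphi_x(z)\lambda_j(dx)\leq L$ for all $z$. Also $e_x\leq L$ and $\varphi_x\leq LR^{\gamma j}$ for all $x\in\X_j$.
\item[\textbf{A2}] For $x\in\X_j$ and $i\in\J$ with $i<j$,
\[\int^*\sup\{\varphi_x(z):\;\varphi_{x'}(z)>0\}\,\lambda_i(dx')\leq LR^{\gamma(j-i)}.\]
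\item[\textbf{A3}] $\p\left(|\xi_{[1,n]}(\varphi_x)-ne_x|>\eps n\right)\leq\delta$ for $x\in\X_j$ and $R^{\gamma j}\leq n\leq R^j$.
\end{enumerate}
Here $\int^*$ is the upper integral and $\sup\emptyset=0$. For kernel averages, A2 says that the number of observations per window grows geometrically from row to row. A3 is a weak law, which will be supplied by Proposition \ref{prop:weak}. For a block $I$ of level $j\in\J$, define the random set
\[D(I):=\left\{x\in\X_j:\;|\xi_I(\varphi_x)-|I|e_x|>3\eps|I|\right\}.\]

\begin{theorem}\label{thm:main}
Assume A1--A3. Let $y$ be the weights of Lemma \ref{lem:weights}, let $i_0$ be the least integer with $R^{i_0}\geq4q$, and suppose that $J>i_0$. Then, for a constant $C$ depending only on $R$, $L$ and $\eps$,
\[\sum_{j\in\J}\E\left[y(I^j)^2\lambda_j(D(I^j))\right]\leq C.\]
If $W\equiv1$, the right-hand side can be replaced by $C(a+q2^{-J})$.
\end{theorem}

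\begin{proof}
We split $\xi_I$ into an accepted part $\kappa_I$ and a deferred part. The accepted part obeys a second moment recursion of the kind used for $\rho$-mixing sequences \cite{ibragimov}. Whenever the deferred part distorts the averages on a set of indices, a proportional amount of it is accepted. The total mass is limited, and this will bound the sum of the measures of those sets.

Below, $C$ depends only on $R,L,\eps$. In proving the second bound we may assume $q2^{-J}\leq1$, since otherwise it follows from the first. Put $\lambda_i=0$ for $i\notin\J$, and
\[\sigma_i:=\sum_{j>i}32^{j-i}R^{-i-j}\lambda_j,\qquad\mbox{so that}\qquad\frac{\sigma_{i-1}}{32R}=\sigma_i+R^{-2i}\lambda_i.\]
For a measure $0\leq\kappa\leq\xi_I$, define a function of $x$ by
\[V(I,\kappa)(x):=\max\left\{0,\;\kappa(\varphi_x)-|I|(e_x+\eps),\;|I|(e_x-\eps)-\xi_I(\varphi_x)\right\}.\]
It is nondecreasing in $\kappa$ and is at most $\max\{\xi_I(\varphi_x),|I|e_x\}$. By A1, $\int e_x\,d\lambda_j\leq L$. Since $V(I,0)\leq|I|e_x$, a block of level $i$ satisfies
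\begin{equation}\label{eq:empty}
\int V(I,0)^2d\sigma_i\leq L^2\sum_{j>i}(32/R)^{j-i}\leq L^2.
\end{equation}

\emph{Step 1: the accepted part.} We define $\kappa_I$ by induction on the level $i\geq i_0$ of $I$, and write
\[V_I:=V(I,\kappa_I),\qquad Q(I):=\int V_I^2\,d\sigma_i.\]
At level $i_0$, take $\kappa_I=0$ for the first bound, so that $Q(I)\leq L^2$. For the second bound take $\kappa_I=\xi_I$. Then $V_I\leq LR^{i_0+\gamma j}$ on $\X_j$ and $\int V_I\,d\lambda_j\leq2LR^{i_0}$, so
\begin{equation}\label{eq:start}
Q(I)\leq2L^2R^{i_0}\sum_{j\geq J}(32R^{\gamma-1})^j\leq Cq2^{-J}.
\end{equation}
At a level $i>i_0$, put
\[\kappa_I^\circ:=\sum_k\kappa_{I_k},\qquad V_I^\circ:=V(I,\kappa_I^\circ),\qquad Q^\circ(I):=\frac1{32R}\int(V_I^\circ)^2d\sigma_{i-1}.\]
Let $u(x):=(\xi_I-\kappa_I^\circ)(\varphi_x)/|I|$ and $G(I):=\{x\in\X_i:u(x)>\eps\}$, with $G(I)$ empty if $i\notin\J$. With $\tau:=\eps/(360L^2)$, define
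\[\eta_I(dz):=\tau\Big(\int_{G(I)}\frac{\varphi_x(z)}{u(x)}\lambda_i(dx)\Big)(\xi_I-\kappa_I^\circ)(dz),\qquad\kappa_I:=\kappa_I^\circ\one_{\{Q^\circ(I)\leq1\}}+\eta_I.\]
By A1, $\eta_I\leq\xi_I-\kappa_I^\circ$, so $\kappa_I\leq\xi_I$. The construction uses only $(Z_t)_{t\in I}$, in the same way for all blocks of a given level. If $x\in\X_i\setminus G(I)$ and $V_I^\circ(x)\leq\eps|I|$, then $x\notin D(I)$. Therefore, for $i\in\J$,
\begin{equation}\label{eq:dev}
\lambda_i(D(I))\leq\lambda_i(G(I))+\eps^{-2}Q^\circ(I).
\end{equation}

The mass of $\eta_I$ is $\tau R^i\lambda_i(G(I))$. For $j>i$, A1 gives $\int\eta_I(\varphi_x)d\lambda_j\leq L\tau R^i\lambda_i(G(I))$, and A2 gives $\eta_I(\varphi_x)\leq L\tau R^iR^{\gamma(j-i)}$ on $\X_j$. Multiplying these bounds,
\[\int\eta_I(\varphi_x)^2d\sigma_i\leq\tau^2L^2\lambda_i(G(I))\sum_{j>i}(32R^{\gamma-1})^{j-i}\leq\tau^2L^2\lambda_i(G(I)).\]
As $V_I\leq V_I^\circ+\eta_I(\varphi_x)$, we obtain
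\begin{equation}\label{eq:release}
Q(I)\leq2Q^\circ(I)+2\tau^2L^2\lambda_i(G(I)).
\end{equation}
If $Q^\circ(I)>1$, then $V_I\leq V(I,0)+\eta_I(\varphi_x)$, and by (\ref{eq:empty}) we may replace $Q^\circ(I)$ in (\ref{eq:release}) by $L^2$. Also $\lambda_i(G(I))\leq L(\eps|I|)^{-1}\sum_{t\in I}W_t$ by A1. Together with Lemma \ref{lem:weights}(a) and the bounds at level $i_0$, this shows that
\begin{equation}\label{eq:bounded}
y(I)>0\quad\Longrightarrow\quad\lambda_i(G(I))\leq C\ \mbox{ and }\ Q(I_k)\leq C\mbox{ for all }k.
\end{equation}

\emph{Step 2: the second moment recursion.} Let $I$ have level $i>i_0$. Abbreviate $y=y(I)$, $y_k=y(I_k)$ and $V_k=V_{I_k}$. Each term in the maximum defining $V$ is additive over the children. So $V_I^\circ\leq\sum_kV_k$, and
\begin{equation}\label{eq:square}
(V_I^\circ)^2\leq3\sum_kV_k^2+\sum_{|k-l|\geq2}V_kV_l.
\end{equation}
Fix $x\in\X_j$ with $j\geq i$, and put $\theta_j=2LR^{\gamma j}/\delta$. Then $\p(V_k>\theta_j)\leq\delta$. Indeed, if $i-1\geq\gamma j$ then $\p(V_k>0)\leq\delta$ by A3. Otherwise we use Markov's inequality and $\E V_k\leq2R^{i-1}e_x$. Splitting at $\theta_j$ and using the Cauchy--Schwarz inequality,
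\[(\E[y_kV_k])^2\leq2\delta\,\E[y_k^2V_k^2]+2\theta_j\E V_k.\]
For $|k-l|\geq2$, Lemma \ref{lem:weights}(c) and stationarity now give
\[\E\left[y_kV_k\,y_lV_l\one_{\{y>0\}}\right]\leq5\delta\,\E[y_1^2V_1^2]+8\theta_jR^{i-1}e_x.\]
The integral of the last term against $\sigma_{i-1}$ is at most $C32^{-i}\sum_{j\geq J}(32R^{\gamma-1})^j\leq C2^{-i-J}$.

For all $k$ and $l$, equal or not, $y\leq\min(y_k,y_l)+\Delta(I)^{1/2}$. Hence $y^2\leq(2y_ky_l+2\Delta(I))\one_{\{y>0\}}$. Multiply (\ref{eq:square}) by $y^2$, integrate, and bound the terms containing $\Delta(I)$ by (\ref{eq:bounded}). Since $(6R+10\delta R^2)/(32R)=1/4$, the result is
\begin{equation}\label{eq:recursion}
\E[y(I)^2Q^\circ(I)]\leq\tfrac14\E[y(I_1)^2Q(I_1)]+C\,\E\Delta(I)+C2^{-i-J}.
\end{equation}

For $N>i_0$, put
\[A:=\sum_{i=i_0+1}^N\E[y(I^i)^2\lambda_i(G(I^i))],\qquad B:=\sum_{i=i_0+1}^N\E[y(I^i)^2Q^\circ(I^i)].\]
Both are finite by (\ref{eq:bounded}) and (\ref{eq:square}). Summing (\ref{eq:recursion}) and using (\ref{eq:release}), we get
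\begin{equation}\label{eq:B}
B\leq\tau^2L^2A+C\Gamma,\qquad\Gamma:=\E Q(I^{i_0})+\sum_{i>i_0}\E\Delta(I^i)+2^{-J}.
\end{equation}

\emph{Step 3: the balance of mass.} Let $b(I)$ be the mass of $\kappa_I$ divided by $|I|$, and let $\bar b=R^{-1}\sum_kb(I_k)$. On $\{y(I)>0\}$ both are at most $5$, and
\[b(I)-\bar b=\tau\lambda_i(G(I))-\bar b\,\one_{\{Q^\circ(I)>1\}}\geq\tau\lambda_i(G(I))-5Q^\circ(I).\]
Define $\Phi(I):=y(I)^2/(1+b(I))$. The function $(y,b)\mapsto y^2/(1+b)$ is jointly convex, so Lemma \ref{lem:weights}(b) yields
\[\frac1R\sum_k\Phi(I_k)-\Phi(I)\geq\frac{y(I)^2}{1+\bar b}-\frac{y(I)^2}{1+b(I)}\geq y(I)^2\Big(\frac\tau{36}\lambda_i(G(I))-5Q^\circ(I)\Big).\]
Taking expectations and summing over the levels,
\[\frac\tau{36}A\leq\Gamma'+5B,\qquad\Gamma':=\left(\E\Phi(I^{i_0})-\E\Phi(I^N)\right)_+.\]
Since $5\tau^2L^2\leq\tau/72$, this and (\ref{eq:B}) give $A+B\leq C(\Gamma+\Gamma')$.

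We always have $\Gamma'\leq1$, and $\sum_i\E\Delta(I^i)\leq R$ by Lemma \ref{lem:weights}(b). Letting $N\to\infty$ and using (\ref{eq:dev}) proves the first bound. If $W\equiv1$, Lemma \ref{lem:weights}(a) gives $\E y(I)^2\geq1-Ca$ for all $I$, so $\sum_i\E\Delta(I^i)\leq Ca$. In this case $b\leq1$, with equality at level $i_0$, so $\Gamma'\leq Ca$. The second bound now follows from (\ref{eq:start}).
\end{proof}

Removing the weights gives the strong law and a maximal inequality.

\begin{corollary}\label{cor:slln}
Assume A1--A3. Fix $\ell\geq1$, and let $D_j$ be the union of the sets $D(I)$ over the blocks $I=((k-1)R^j,kR^j]$, $1\leq k\leq\ell$. Then $\sum_{j\in\J}\lambda_j(D_j)<\infty$ almost surely. If $W\equiv1$, then, with $C$ depending only on $R,L,\eps,\ell$,
\begin{equation}\label{eq:maximal}
\E\min\Big\{1,\sum_{j\in\J}\lambda_j(D_j)\Big\}\leq C\left(\alpha(\lceil2^{J/2}\rceil)+2^{-J/2}\right).
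\end{equation}
\end{corollary}

\begin{proof}
Each $\lambda_j(D_j)$ is finite by A1, so for the first claim we may discard finitely many rows. The claim then follows from Theorem \ref{thm:main} with standard weights, stationarity and (\ref{eq:eventually}).

For (\ref{eq:maximal}) we may assume $J\geq2$. Take $q=\lceil2^{J/2}\rceil$ and $a=\alpha(q)+2^{-J/2}$. Then $J>i_0$. If one of the blocks involved has $y(I)<1/2$, then $\sup_nn^{-1}\sum_{t=1}^n\zeta_t>1/(8R\ell)$. By the maximal ergodic inequality this has probability at most $Ca$. Off this event every block involved has $4y(I)^2\geq1$, and the second bound of Theorem \ref{thm:main} applies.
\end{proof}

The next proposition is used to check A3. Its events $\Omega_l$ do not depend on the functions being averaged, so its hypothesis can be verified at almost every point by a differentiation theorem.

\begin{proposition}\label{prop:weak}
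Let $\gamma_1\in(0,1)$. There are events $\Omega_1\supset\Omega_2\supset\cdots$ with $\p(\Omega_l)\to0$ and the following property. Let $n_k\to\infty$, $0\leq\varphi_k\leq n_k^{\gamma_1}$ and $e_k=\E[W_0\varphi_k(Z_0)]$. If
\[\sup_ke_k<\infty\qquad\mbox{and}\qquad\lim_{l\to\infty}\limsup_{k\to\infty}\E\left[W_0\varphi_k(Z_0)\one_{\Omega_l}\right]=0,\]
then $\E\left|n_k^{-1}\xi_{[1,n_k]}(\varphi_k)-e_k\right|\to0$.
\end{proposition}

\begin{proof}
Take $\gamma_2\in(\gamma_1,1)$. For this proof only, choose $R\geq8$ with $R/4\geq R^{\gamma_2}$, and use standard weights. Let $\Omega_l$ be the event that $W_0>l$, or that $y(I)=0$ for some interval $I\ni0$ with $|I|>R^l$. By (\ref{eq:eventually}), $\p(\Omega_l)\to0$.

Let $i(k)$ be the least $i$ with $R^{\gamma_2i}\geq n_k^{\gamma_1}$. Then $i(k)\to\infty$ and $m_k:=\lfloor n_k/R^{i(k)}\rfloor\to\infty$. We first show that the variables $U_k:=R^{-i(k)}\xi_{I^{i(k)}}(\varphi_k)$ are uniformly integrable.

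Fix $l$ with $R^l\geq4q$. For blocks of level $l$ put $S(I)=\sum_{t\in I}W_t\one_{\{W_t\leq l\}}\varphi_k(Z_t)$. At higher levels put $S(I)=\one_{\{y(I)>0\}}\sum_{r=1}^RS(I_r)$. Let $v_i=R^{-2i}\E S(I^i)^2$. Then $v_l\leq ln_k^{\gamma_1}e_k$. Expanding as in (\ref{eq:square}) and applying Lemma \ref{lem:weights}(c), we get $v_{i+1}\leq(4/R)v_i+2e_k^2$. So for large $k$,
\[v_{i(k)}\leq(R/4)^l\,l\,e_k+4e_k^2,\]
which is bounded in $k$. The difference $U_k-R^{-i(k)}S(I^{i(k)})$ is nonnegative, and by stationarity its mean is at most $\E[W_0\varphi_k(Z_0)\one_{\Omega_l}]$. Uniform integrability follows.

Cut $[1,n_k]$ into $m_k$ blocks of level $i(k)$ and a remainder, and truncate each block average at $T$. The covariance inequality for bounded variables gives
\[\E\left|n_k^{-1}\xi_{[1,n_k]}(\varphi_k)-e_k\right|\leq2\E(U_k-T)_++T\left(3/m_k+4\alpha(R^{i(k)})\right)^{1/2}+2e_k/m_k.\]
Let $k\to\infty$ and then $T\to\infty$.
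\end{proof}

\section{Kernel regression with strongly mixing data}

Let $Z_t=(X_t,Y_t)\in\Real^d\times\Real$ be stationary and strongly mixing. Write $\mu$ for the law of $X_0$ and $r(x)=\E(Y_0|X_0=x)$. For a measurable function $\psi$, put
\[\hat r_{n,\psi}(x;h):=\frac1{nh^d}\sum_{t=1}^n\psi(Y_t)K\Big(\frac{x-X_t}h\Big),\qquad\hat r_n(x):=\frac{\sum_{t=1}^nY_tK((x-X_t)/h_n)}{\sum_{t=1}^nK((x-X_t)/h_n)}.\]
The second quantity is the Nadaraya--Watson estimator, taken to be zero when its denominator vanishes. We write $B(x,\rho)$ for the closed ball. Our assumptions on the bandwidth and the kernel are the following.
\begin{enumerate}
\item[\textbf{B1}] $h_n$ is nonincreasing and tends to $0$, and $h_m\geq c(n/m)^\beta h_n$ for all $m\geq n$, where $c>0$ and $0<\beta<1/d$.
\item[\textbf{B2}] $K$ is Borel and continuous almost everywhere, $\int K=1$, and $|K(u)|\leq C(1+|u|)^{-d-2\omega}$ for some $\omega>0$.
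\end{enumerate}
B1 holds for $h_n=n^{-\beta}$. B2 holds for the window, Epanechnikov and Gaussian kernels. In both proofs below we fix $\gamma\in(\beta d,1)$, take $R$ and $\delta$ as in Theorem \ref{thm:main}, and put $\rho_j:=h_{R^j}$. By B1,
\begin{equation}\label{eq:rho}
\rho_j^{-d}\leq CR^{\beta dj},\qquad1\leq(\rho_i/\rho_j)^d\leq CR^{\beta d(j-i)}\quad(i\leq j).
\end{equation}

\begin{theorem}\label{thm:density}
Assume B1 and B2, that $\mu$ has a density $f$, and that $\E|\psi(Y_0)|<\infty$. With probability one, for Lebesgue-almost every $x$,
\[\lim_{n\to\infty}\hat r_{n,\psi}(x;\tilde h_n)=f(x)\,\E(\psi(Y_0)|X_0=x)\]
simultaneously for all sequences $\tilde h_n$ with $\tilde h_n/h_n$ bounded away from $0$ and $\infty$. In particular, if $\E|Y_0|<\infty$, then almost surely $\hat r_n(x)\to r(x)$ for $\mu$-almost every $x$.
\end{theorem}

\begin{proof}
By linearity we may suppose that $W_t=\psi(Y_t)\geq0$ and $\E W_0\leq1$. The claimed limit $g$ is the density of the measure $\nu(A)=\E[W_0\one_A(X_0)]$. Define
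\[\Lambda_{I,h}^x:=\frac1{|I|h^d}\sum_{t\in I}W_t\,\delta_{(x-X_t)/h},\qquad\mbox{so that}\qquad\hat r_{n,\psi}(x;h)=\int K\,d\Lambda_{[1,n],h}^x.\]

\emph{Vague convergence.} Fix a half-open dyadic cube $Q$ and $\eps\in(0,1]$. In row $j$, let $\varphi_x(Z_t)=\rho_j^{-d}\one_Q((x-X_t)/\rho_j)$. Take $\gamma_1\in(\beta d/\gamma,1)$. For large $j$ and $n\geq R^{\gamma j}$ we have $\varphi_x\leq n^{\gamma_1}$. With the events of Proposition \ref{prop:weak}, the measures $\E[W_0\one_A(X_0)\one_{\Omega_l}]$ have densities $g_l$ that decrease to zero almost everywhere. By Lebesgue's differentiation theorem, for almost every $x$ and all $l$,
\[e_x\to|Q|g(x),\qquad\E[W_0\varphi_x(Z_0)\one_{\Omega_l}]\to|Q|g_l(x)\qquad(j\to\infty).\]
At almost every $x$ the proposition therefore applies along every sequence of pairs $(j,n)$ with $j\to\infty$ and $n\geq R^{\gamma j}$. So the inequality in A3 holds at $x$ for all large $j$.

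Let $E_J$ be the set of $x$ such that this inequality and $e_x\leq J$ hold in all rows $j\geq J$. These sets exhaust $\Real^d$ up to a null set. Take $\J=\{j\geq J\}$ and $\X_j=E_J$, with Lebesgue measure. A1 and A2 follow from (\ref{eq:rho}), because the integral in A2 is at most $C\rho_j^{-d}\rho_i^d$.

Apply Corollary \ref{cor:slln} and the Borel--Cantelli lemma, and let $J,\eps,\ell,Q$ run through countable sets. Almost surely, for almost every $x$ and every $k\geq1$,
\begin{equation}\label{eq:vague}
\Lambda^x_{((k-1)R^j,kR^j],\,\rho_j}\longrightarrow g(x)\,du\quad\mbox{vaguely as }j\to\infty.
\end{equation}
Fix $p\geq1$, and for large $n$ choose $j$ with $R^{j+p}\leq n<R^{j+p+1}$. The ratio $\tilde h_n/\rho_j$ stays in a compact subset of $(0,\infty)$. Hence (\ref{eq:vague}) also holds with $\tilde h_n$ in place of $\rho_j$. The interval $[1,n]$ contains the first $\lfloor n/R^j\rfloor$ blocks of level $j$ and is covered by adding one more. Thus, for continuous compactly supported $F\geq0$, all limit points of $\int F\,d\Lambda^x_{[1,n],\tilde h_n}$ lie between $(1\pm R^{-p})g(x)\int F$. As $p$ is arbitrary, $\Lambda^x_{[1,n],\tilde h_n}\to g(x)\,du$ vaguely.

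\emph{Tails.} Let $E=\{x:\nu(B(x,\rho))\leq M\rho^d\mbox{ for all }\rho>0\}$. Almost every $x$ lies in such a set for some integer $M$. For each integer $l\geq1$, consider the array
\[\varphi_x(Z_t)=2^{-\omega l}(2^l\rho_j)^{-d}\one_{B(x,2^l\rho_j)}(X_t),\qquad\X_j=E,\qquad\lambda_j(dx)=2^{\omega l}dx.\]
A1 and A2 hold with a constant $L$ that does not depend on $l$. Since $e_x\leq M2^{-\omega l}$, Markov's inequality gives A3 with $\eps=1$ for all $l\geq l_0$, where $2M2^{-\omega l_0}\leq\delta$.

Use Theorem \ref{thm:main} with the same standard weights for every $l$. Writing $D_{j,l}$ for the set $D(I^j)$ of the $l$-th array,
\[\sum_{l\geq l_0}\sum_{j>i_0}\E\left[y(I^j)^2\,\mathrm{Leb}(D_{j,l})\right]\leq C\sum_l2^{-\omega l}<\infty.\]
By (\ref{eq:eventually}) and the Borel--Cantelli lemma, almost surely and for almost every $x\in E$, we have $\Lambda^x_{I^j,\rho_j}(B(0,2^l))\leq4\cdot2^{(d+\omega)l}$ for all large $j$ and all $l\geq l_0$. Taking $R^{j-1}<n\leq R^j$, it follows that
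\[\Lambda^x_{[1,n],\tilde h_n}(B(0,\rho))\leq C\rho^{d+\omega}\qquad\mbox{for all }\rho\geq1\mbox{ and all large }n.\]
By B2, the region $|u|>\rho$ contributes $O(\rho^{-\omega})$ to $\hat r_{n,\psi}(x;\tilde h_n)$, uniformly in large $n$. On $|u|\leq\rho$ vague convergence applies, since $K$ is bounded and continuous almost everywhere. Let $\rho\to\infty$. The last assertion follows by taking $\psi(y)=y$ and $\psi=1$.
\end{proof}

\begin{corollary}\label{cor:harris}
Let $(X_t,Y_t)$ be a function of the state at time $t$ of an aperiodic positive Harris recurrent Markov chain. Assume B1 and B2, and that under the invariant law $X_0$ has a density and $\psi(Y_0)$ is integrable. Then the convergence of $\hat r_{n,\psi}$ in Theorem \ref{thm:density} holds for every initial distribution, with the limit computed under the invariant law.
\end{corollary}

\begin{proof}
The chain converges in total variation from every initial distribution (\cite{mt}, Chapter 13). Hence its stationary version is strongly mixing, and the law of the path after time $m$ converges in total variation to the stationary law. The conclusion therefore holds for the path after time $m$, with probability tending to one. The first $m$ terms do not affect it, because $K$ is bounded, $nh_n^d\to\infty$, and $h_{n+m}/h_n$ is bounded away from zero.
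\end{proof}

\begin{remark}
Under geometric ergodicity, \cite{atchade} obtains convergence at every continuity point of the limit. Without a rate, a null set must be excluded. Let $h_n=n^{-\beta}$ and $T(v)=\lceil|v|^{-1/\beta}\rceil$. Draw points $v\in[-1,1]$ independently with density proportional to $1/T(v)$, and hold each for $T(v)$ steps. With the remaining holding time added to the state, this is an aperiodic positive Harris chain, and $\mu$ is uniform. Yet the stationary chain visits $[-h_n,h_n]$ by time $n$ with probability $O(h_n)$. The window density estimate at $0$ thus tends to zero in probability.
\end{remark}

\begin{remark}
Suppose that $h_n\downarrow0$, $a_n:=nh_n^d\uparrow\infty$, and $K\geq0$ is bounded away from zero near the origin. Then B1 is necessary in Theorem \ref{thm:density}, even for independent data. Indeed B1 holds if $a_{Mn}\geq2a_n$ for some $M$ and all large $n$. So if B1 fails, there are disjoint ranges $n_p\leq n\leq n_p\exp(4^p)$, $p\geq1$, on which $1\leq a_{n_p}\leq a_n\leq2a_{n_p}$. Let $X$ be uniform on $[0,1]^d$. Independently, let $Y=pa_{n_p}$ with probability $2^{-p}/(pa_{n_p})$, and $Y=0$ otherwise. For $x\in(0,1)^d$ and small $c>0$, the independent events $\{|X_n-x|\leq ch_n,\;Y_n=pa_{n_p}\}$, with $n$ in the $p$-th range, have a divergent sum of probabilities. Hence $\limsup_n\hat r_{n,\psi}(x;h_n)=\infty$ almost surely for $\psi(y)=y$.
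\end{remark}

We now allow an arbitrary law $\mu$. For the kernel we assume the following.
\begin{enumerate}
\item[\textbf{B3}] $K(u)=H(|u|)$, where $H$ is bounded, nonincreasing, zero on $(1,\infty)$, and $H(r_0)>0$ for some $r_0>0$.
\end{enumerate}
The mean number of observations in the window may now stall over long ranges of $n$, and a very slow mixing rate becomes necessary.

\begin{theorem}\label{thm:general}
Assume B1 and B3.
\begin{enumerate}
\item[(i)] If $Y_0$ is bounded and $\sum_{n\geq2}\alpha(n)/(n\log n)<\infty$, then, whatever $\mu$ is, almost surely $\hat r_n(x)\to r(x)$ for $\mu$-almost every $x$.
\item[(ii)] Suppose that $n^\beta h_n$ is bounded away from $0$ and $\infty$. Let $\bar\alpha(n)\downarrow0$ satisfy $\sum_{n\geq2}\bar\alpha(n)/(n\log n)=\infty$. There is a stationary sequence with $\alpha(n)\leq\bar\alpha(n)$ for all $n$, $|Y_0|=1$ and $r\equiv0$, such that almost surely, for $\mu$-almost every $x$,
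\[\limsup_{n\to\infty}\hat r_n(x)=1,\qquad\liminf_{n\to\infty}\hat r_n(x)=-1.\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
We may assume $0\leq Y_t\leq1$. Take $W\equiv1$, and let $\psi(y)$ be either $y$ or $1$. Fix $\eps\in(0,1]$, an integer $p\geq1$ and $\gamma_0\in(\beta d,\gamma)$. For $x$ in the support of $\mu$, put
\[m_j(x):=\mu(B(x,r_0\rho_{j+p+1})),\qquad M_j(x):=\mu(B(x,2\rho_j)).\]
We use the covering inequality of \cite{dw}: for $0<\rho\leq\rho'$ and all $z$,
\begin{equation}\label{eq:cover}
\int_{B(z,\rho')}\frac{\mu(dx)}{\mu(B(x,\rho))}\leq C(\rho'/\rho)^d.
\end{equation}
It is obtained by cutting $B(z,\rho')$ into $C(\rho'/\rho)^d$ sets of diameter at most $\rho$. Integrating in $z$ gives $\int(M_i/m_j)\,d\mu\leq CR^{\beta d(j-i)}$ for $i\leq j$. Also the integral of $1/m_j$ over any bounded set is $O(R^{\beta dj})$. By Markov's inequality and the Borel--Cantelli lemma, for $\mu$-almost every $x$ and all sufficiently large $i\leq j$,
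\begin{equation}\label{eq:regular}
1/m_j(x)\leq R^{\gamma_0j},\qquad M_i(x)/m_j(x)\leq i^2R^{\gamma_0(j-i)}.
\end{equation}

\emph{The array.} Let $F_x^-(z)$ and $F_x^+(z)$ be the $\mu$-measures of the open and closed balls with center $x$ and radius $|z-x|$. Define
\[\chi_{x,s}(z):=\mathrm{Leb}\{v\in[0,1]:\;(1-v)F_x^-(z)+vF_x^+(z)\leq s\}.\]
This is nonincreasing in $|z-x|$ and nondecreasing in $s$. By the randomized probability integral transform, $\int\chi_{x,s}\,d\mu=\min(s,1)$. For every open or closed ball $B$ centered at $x$,
\begin{equation}\label{eq:sandwich}
\chi_{x,s}\leq\one_B\ \mbox{ if }s<\mu(B),\qquad\one_B\leq\chi_{x,s}\ \mbox{ if }s\geq\mu(B).
\end{equation}
In row $j$, let $s_k=\eps m_j(x)(1+\eps)^k$. For those $k\geq0$ with $s_k\leq2M_j(x)$, put
\[\varphi_{x,k}(Z_t):=s_k^{-1}\psi(Y_t)\,\chi_{x,s_k}(X_t)\one_{B(x,\rho_j)}(X_t).\]
The means of these functions are at most $1$. Under (\ref{eq:regular}), the functions are bounded by $R^{\gamma_0j}/\eps$.

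Apply Proposition \ref{prop:weak} with $\gamma_1\in(\gamma_0/\gamma,1)$, and let $\nu_l(A)=\p(\{X_0\in A\}\cap\Omega_l)$. The function $\chi_{x,s_k}\one_{B(x,\rho_j)}$ is a mixture of indicators of balls $B$ centered at $x$ with radius at most $\rho_j$. So $\E[\varphi_{x,k}(Z_0)\one_{\Omega_l}]$ is at most the supremum of $\nu_l(B)/\mu(B)$ over such balls of positive measure. By Besicovitch's differentiation theorem (\cite{mattila}, Chapter 2), this supremum tends $\mu$-almost everywhere to $d\nu_l/d\mu$, which decreases to zero with $l$. As before, for $\mu$-almost every $x$ the inequality in A3 holds for all large $j$, uniformly in $k$.

Let $E$ be the set of $x$ at which this inequality and (\ref{eq:regular}) hold for all $j\geq i\geq J_0$. Then $\mu(E)\to1$ as $J_0\to\infty$. For $j\geq J_0$, let $\X_j$ consist of the above pairs $(x,k)$ with $x\in E$, and let $\lambda_j$ be $\mu$ times counting measure. Since $\sum_ks_k^{-1}\leq C/m_j(x)$, A1 follows from (\ref{eq:cover}). By (\ref{eq:regular}), each point of $E$ has at most $Ci$ indices $k$ in row $i$. So the integral in A2 is at most
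\[Ci\,M_i(x)/m_j(x)\leq Ci^3R^{\gamma_0(j-i)}.\]
Thus there is $b>0$ such that A2 holds, with a fixed $L$, for all pairs $i<j$ with $j-i\geq b\log_2i$.

\emph{Separating the rows.} Sort the integers $j\geq J_0$, in increasing order, into classes $\J_1,\J_2,\ldots$. Put $j$ in the first class that has no element in $[j-b\log_2j,j)$. Each class satisfies A1--A3 with the same constants. The class of $j$ has index at most $1+b\log_2j$. So the least element $J_v$ of a nonempty class $\J_v$ is at least $2^{(v-1)/b}$.

Let $N_v$ be the least integer with $\log_2N_v\geq2^{(v-1)/b}/2$. The sum of $1/(n\log n)$ over $N_{v-1}<n\leq N_v$ tends to a positive constant. As $\alpha$ is nonincreasing, the hypothesis gives $\sum_v\alpha(N_v)<\infty$. By (\ref{eq:maximal}) with $\ell=R^{p+1}$,
\[\sum_v\E\min\Big\{1,\sum_{j\in\J_v}\lambda_j(D_j)\Big\}\leq C\sum_v\left(\alpha(N_v)+2^{-J_v/2}\right)<\infty.\]
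Each inner sum is almost surely finite by Corollary \ref{cor:slln}. Hence $\sum_{j\geq J_0}\lambda_j(D_j)<\infty$ almost surely. Letting $J_0\to\infty$, we conclude that almost surely, for $\mu$-almost every $x$ and all large $j$, no pair $(x,k)$ belongs to $D_j$.

\emph{Conclusion.} For such $x$ and $j$, let $R^{j+p}\leq n<R^{j+p+1}$, and let $B$ be a ball centered at $x$ with radius at most $\rho_j$. Either $\mu(B)\leq s_0$, or $s_{k-1}<\mu(B)\leq s_k$ for one of the indices $k$ in use. Apply (\ref{eq:sandwich}) on each block of level $j$, and compare $[1,n]$ with unions of such blocks. This gives, with an absolute constant $C_0$,
\[\Big|\frac1n\sum_{t=1}^n\psi(Y_t)\one_B(X_t)-\E[\psi(Y_0)\one_B(X_0)]\Big|\leq C_0(\eps+R^{-p})\left(\mu(B)+m_j(x)\right).\]
The level sets of $K_n(z):=K((x-z)/h_n)$ are balls of this kind, and $\mu(K_n)\geq H(r_0)m_j(x)$. Integrating over the levels,
\[\Big|\frac1n\sum_{t=1}^n\psi(Y_t)K_n(X_t)-\E[\psi(Y_0)K_n(X_0)]\Big|\leq C_0\Big(1+\frac{H(0)}{H(r_0)}\Big)(\eps+R^{-p})\,\mu(K_n).\]
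Let $\eps\to0$ and $p\to\infty$ along sequences, for both choices of $\psi$. It follows that $\hat r_n(x)-\mu(rK_n)/\mu(K_n)\to0$. Finally, $\mu(rK_n)/\mu(K_n)\to r(x)$ for $\mu$-almost every $x$, by Besicovitch's theorem.
\end{proof}

\begin{proof}[Proof of (ii)]
The construction exploits the logarithmic loss in summing weak-$L^1$ functions, familiar from \cite{sw}.

\emph{The covariate.} Put $\theta=3^{1/\beta}>3$. Let $\mu_0$ be the law of $(\sum_{k\geq1}2x_k3^{-k},0,\ldots,0)$, where the digits $x_k\in\{0,1\}$ are independent and equal $1$ with probability $1/\theta$. Let $C_k(x)$ be the set of points of this Cantor set that share the first $k$ digits of $x$. If $s$ of these digits are zeros, then
\begin{equation}\label{eq:cylinder}
\theta^k\mu_0(C_k(x))=(\theta-1)^s.
\end{equation}
Let $L_s(x)$ be the number of ones between the $s$-th and $(s+1)$-th zeros. Under $\mu_0$ the $L_s$ are independent, with $\mu_0(L_s\geq l)=\theta^{-l}$. For $s\geq1$, put $l_s=\lfloor\log_\theta s\rfloor$ and $\mu_s=\mu_0(\,\cdot\,|L_s\geq l_s)$.

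Let $a_m=\bar\alpha(\lceil\theta^{2^{m+2}}\rceil)$. The hypothesis gives $\sum_ma_m=\infty$, by the same comparison as in (i). Define
\[\pi_s:=c\,2^{-m}(a_m-a_{m+1}),\qquad2^m\leq s<2^{m+1},\quad m\geq0,\]
with $c\in(0,1/3]$ so small that $\pi_s\leq1/s$ and $\sum_{s\geq1}\pi_s\leq1/2$. Since $\sum_mm(a_m-a_{m+1})=\sum_{m\geq1}a_m$, we have $\sum_s\pi_sl_s=\infty$. Choose $M_s\uparrow\infty$ with $1\leq M_s\leq s$ and
\begin{equation}\label{eq:diverge}
\sum_s\pi_sl_s/M_s=\infty.
\end{equation}
Put $T_s=\lceil M_s(\theta-1)^s\rceil$. As $T_s\leq\theta^{2s}$, we have $\sum_{s:T_s>n}\pi_s\leq c\,\bar\alpha(n)$. Finally set $\pi_0=T_0=1$.

\emph{The process.} Independently for each $s\geq0$ and $t\in\mathbb{Z}$, with probability $\pi_s/T_s$, an \emph{episode} of type $s$ occupies the times $[t,t+T_s)$. It carries a location drawn from $\mu_s$ and an independent symmetric sign. Almost surely each time is covered by finitely many episodes. Let $(X_t,Y_t)$ be the location and sign of the episode of highest type covering $t$, ties being broken in favor of the earliest start.

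This sequence is stationary, $r\equiv0$, and $\mu$ is equivalent to $\mu_0$. The event that some episode covers both $0$ and $n$ has probability at most $c\,\bar\alpha(n)$. Conditionally on its complement, $\F_{-\infty}^0$ and $\F_n^\infty$ are independent. Hence $\alpha(n)\leq3c\,\bar\alpha(n)\leq\bar\alpha(n)$.

\emph{Typical points.} Let $u_s(x)=\min(L_s(x),l_s)$. Under $\mu_0$, the variables $\pi_s\theta^{u_s}/M_s$ are independent and lie in $[0,1]$. Their means are at least $(1-1/\theta)\pi_sl_s/M_s$. Let $\tilde\mu=\sum_{s\geq0}\pi_s\mu_s$, a finite measure. By (\ref{eq:diverge}) and the martingale convergence theorem, $\mu_0$-almost every $x$ satisfies
\begin{equation}\label{eq:typical}
\sum_s\pi_s\theta^{u_s(x)}/M_s=\infty,\qquad\sup_k\frac{\tilde\mu(C_k(x))}{\mu_0(C_k(x))}<\infty.
\end{equation}
Fix such an $x$. Let $n_k=\lfloor c'\theta^k\rfloor$, with $c'>0$ so small that $r_0h_{n_k}\geq3^{-k}$ for large $k$. For some fixed $k_*$ and all large $k$, the function $K((x-\cdot)/h_{n_k})$ is at least $H(r_0)$ on $C_k(x)$, and vanishes on the Cantor set outside $C_{k-k_*}(x)$.

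Let $k=k(s)\geq s$ be the position of the $s$-th zero of $x$ plus $u_s(x)$. By (\ref{eq:cylinder}),
\[\mu_s(C_k(x))=\theta^{u_s(x)}\mu_0(C_k(x))=\theta^{u_s(x)-k}(\theta-1)^s.\]
Call an episode of type $s\geq1$ a \emph{hit} if it lies within $[1,n_{k(s)}]$, has its location in $C_{k(s)}(x)$, and has sign $+1$. Since $T_s=o(\theta^s)$, for large $s$ the expected number of hits of type $s$ is at least a positive constant times $\pi_s\theta^{u_s(x)}/M_s$. By (\ref{eq:typical}) and independence, there are almost surely hits of arbitrarily large type.

\emph{A hit dominates the estimator.} Fix a large $s_0$, and condition on the position $(s,t)$ of the first hit with $s\geq s_0$, in lexicographic order. Earlier positions are conditioned not to be hits. This at most doubles the probability that any of them holds an episode with location in a given set. The other positions are unaffected. So the hit meets another episode of type at least $s$ with conditional probability at most $4\sum_{s'\geq s_0}\pi_{s'}$.

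With $k=k(s)$, count the times in $[1,n_k]$ that are covered by some other episode with location in $C_{k-k_*}(x)$. By (\ref{eq:cylinder}) and (\ref{eq:typical}), the conditional mean of this count is at most
\[2n_k\,\tilde\mu(C_{k-k_*}(x))\leq C(x)(\theta-1)^s\leq C(x)T_s/M_s.\]
Therefore, with probability tending to one as $s_0\to\infty$, the hit supplies $T_s$ observations, and at most $T_sM_s^{-1/2}$ other observations have positive weight. In that case
\[\hat r_{n_k}(x)\geq1-\frac{2H(0)}{H(r_0)}M_s^{-1/2}.\]
Hence $\limsup_n\hat r_n(x)=1$ almost surely. By the symmetry of the signs, the lower limit is $-1$. Fubini's theorem completes the proof.
\end{proof}

\begin{remark}
Apply Proposition \ref{prop:weak} to $\psi K_n/\mu(K_n)$, with the differentiation argument used in (i). It shows that $\hat r_n(x)\to r(x)$ in probability at $\mu$-almost every $x$, for every strongly mixing sequence with bounded response. By dominated convergence, $\E\int|\hat r_n-r|\,d\mu\to0$. This holds in particular for the sequence in (ii). The threshold $\sum\alpha(n)/(n\log n)<\infty$ therefore cannot be detected from convergence in probability or from the mean integrated error.
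\end{remark}

\begin{thebibliography}{99}

\bibitem{an}
\textsc{Adams, T. M.} and \textsc{Nobel, A. B.} (1998).
On density estimation from ergodic processes.
\textit{Ann. Probab.} \textbf{26} 794--804.

\bibitem{atchade}
\textsc{Atchad\'e, Y. F.} (2009).
A strong law of large numbers for martingale arrays.
arXiv:0905.2761.

\bibitem{bf}
\textsc{Boente, G.} and \textsc{Fraiman, R.} (1989).
Robust nonparametric regression estimation for dependent observations.
\textit{Ann. Statist.} \textbf{17} 1242--1256.

\bibitem{bradley}
\textsc{Bradley, R. C.} (1990).
On $\rho$-mixing except on small sets.
\textit{Pacific J. Math.} \textbf{146} 217--226.

\bibitem{devroye}
\textsc{Devroye, L.} (1981).
On the almost everywhere convergence of nonparametric regression function estimates.
\textit{Ann. Statist.} \textbf{9} 1310--1319.

\bibitem{dw}
\textsc{Devroye, L.} and \textsc{Wagner, T. J.} (1980).
Distribution-free consistency results in nonparametric discrimination and regression function estimation.
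\textit{Ann. Statist.} \textbf{8} 231--239.

\bibitem{gkp}
\textsc{Greblicki, W.}, \textsc{Krzy\.zak, A.} and \textsc{Pawlak, M.} (1984).
Distribution-free pointwise consistency of kernel regression estimate.
\textit{Ann. Statist.} \textbf{12} 1570--1575.

\bibitem{ghsv}
\textsc{Gy\"orfi, L.}, \textsc{H\"ardle, W.}, \textsc{Sarda, P.} and \textsc{Vieu, P.} (1989).
\textit{Nonparametric Curve Estimation from Time Series}.
Springer, Berlin.

\bibitem{ibragimov}
\textsc{Ibragimov, I. A.} (1975).
A note on the central limit theorem for dependent random variables.
\textit{Theory Probab. Appl.} \textbf{20} 135--141.

\bibitem{kls}
\textsc{Kozek, A. S.}, \textsc{Leslie, J. R.} and \textsc{Schuster, E. F.} (1998).
On a universal strong law of large numbers for conditional expectations.
\textit{Bernoulli} \textbf{4} 143--165.

\bibitem{mattila}
\textsc{Mattila, P.} (1995).
\textit{Geometry of Sets and Measures in Euclidean Spaces}.
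Cambridge University Press.

\bibitem{mt}
\textsc{Meyn, S. P.} and \textsc{Tweedie, R. L.} (1993).
\textit{Markov Chains and Stochastic Stability}.
Springer, London.

\bibitem{pisier}
\textsc{Pisier, G.} (2012).
Grothendieck's theorem, past and present.
\textit{Bull. Amer. Math. Soc.} \textbf{49} 237--323.

\bibitem{sw}
\textsc{Stein, E. M.} and \textsc{Weiss, N. J.} (1969).
On the convergence of Poisson integrals.
\textit{Trans. Amer. Math. Soc.} \textbf{140} 35--54.

\bibitem{walk}
\textsc{Walk, H.} (2010).
Strong laws of large numbers and nonparametric estimation.
In \textit{Recent Developments in Applied Probability and Statistics} 183--214. Physica, Heidelberg.

\bibitem{yh}
\textsc{Yosida, K.} and \textsc{Hewitt, E.} (1952).
Finitely additive measures.
\textit{Trans. Amer. Math. Soc.} \textbf{72} 46--66.

\end{thebibliography}

\end{document}
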